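\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bias}{bias}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{An Inverse Theorem for Point-Polynomial Incidences with an Application to Reed-Solomon Codes of Fixed Odd Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\F$ be a finite field of order $Q$, let $P$ be a dense subset of $\F^2$, and let $L$ be a set of polynomials of degree less than $k$. Once $|L|$ is much larger than $Q^{\lceil k/2\rceil}$, the number of incidences between $P$ and $L$ is close to $|L||P|/Q$, and the squares show that this threshold is sharp. For fixed odd $k\geq 3$ and large $Q$, in every characteristic, we prove that images of quadratic maps are the only obstruction at the threshold, and down to a small power of $Q$ below it. The result is an asymptotic formula for the number of incidences, with an explicit second term and a power saving in the error. It rests on an inverse theorem for the moment of order $k+1$ of the incidence matrix. We apply the formula to zero-error list-recovery of Reed-Solomon codes of fixed odd dimension $k\geq3$ and length proportional to $Q$, with input lists that fill a fixed fraction of the field. (In characteristic two the ratio of the length to $Q$ must exceed $1/2$.) The leading coefficient of the largest output list is a step function of this fraction, which we determine except at its jumps in odd characteristic.
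\end{abstract}

\section{Introduction}
Incidence geometry asks how often the members of a set of points can lie on the members of a set of curves. For lines in the real plane the answer is given by the Szemer\'edi-Trotter theorem \cite{ST83}. Over finite fields the subject has two parts. For small sets one looks for upper bounds, a line of work that runs from Bourgain, Katz and Tao \cite{BKT04} to the recent theorems of Lewko \cite{Lew26} and of Miao and Xie \cite{MX26}. For large sets one expects as many incidences as in a random configuration, and asks when and why this expectation fails. We study the second question for graphs of polynomials.

Let $\F$ be a finite field of order $Q$, and let $\F^k[x]$ denote the polynomials over $\F$ of degree less than $k$. For $L\subseteq\F^k[x]$ and $P\subseteq\F^2$, let $I(L,P)$ count the pairs $(f,(x,y))\in L\times P$ with $f(x)=y$. The expected count is $|L||P|/Q$. For lines, Vinh \cite{Vin11} bounded the deviation by $\sqrt{Q|L||P|}$. Tamo computed the singular value decomposition (SVD) of the incidence matrix for every $k$, and deduced the following.

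\begin{thm}[{\cite[Theorem 1.2]{Tam23}}]
\label{tamo}
For all $L\subseteq\F^k[x]$ and $P\subseteq\F^2$,
\[
\Big|I(L,P)-\frac{|L||P|}{Q}\Big|\leq\sqrt{|L||P|(Q+|L|k)}.
\]
\end{thm}

The right-hand side is at least $|L||P|/Q$, so this is an upper bound rather than an asymptotic formula. Arala and Chow \cite{AC24} obtained the error term $\sqrt{Q^{k-1}|L||P|}$, and Shangguan, Yang and Zhang \cite{SYZ25} extended their bound to several variables; see also \cite{KT24}. When $P$ has positive density, that error term is negligible for $|L|$ much larger than $Q^{k-1}$. The correct threshold comes from the standard moment bound for $k$-wise independent variables (see, e.g., \cite{BR94}). Here and below, $O(\cdot)$ and $\ll$ hide constants that depend on $k$.

\begin{prop}
\label{threshold}
Let $k\geq2$. For all nonempty $L\subseteq\F^k[x]$ and all $P\subseteq\F^2$,
\[
\Big|I(L,P)-\frac{|L||P|}{Q}\Big|\ll Q|L|\Big(\frac{Q^{\lceil k/2\rceil}}{|L|}\Big)^{1/(2\lfloor k/2\rfloor)}.
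\]
\end{prop}

The exponent $\lceil k/2\rceil$ cannot be lowered. For odd $Q$, let $L$ consist of the squares in $\F^k[x]$, and let $P$ consist of the points whose second coordinate is a square. Then $|L|\approx\frac12Q^{\lceil k/2\rceil}$ and $|P|\approx\frac12Q^2$, but $I(L,P)=Q|L|$ is about twice the expected count. For even $Q$, the map $v\mapsto v^2+v$ serves the same purpose.

Our main result is that, for odd $k$, examples of this kind account for all deviations near the threshold. Write $k=2m-1$ with $m\geq2$. A \emph{quadratic family} is a set $V=\{q(v):v\in\F^m[x]\}\subseteq\F^k[x]$, where
\begin{equation}
\label{families}
q(v)=\begin{cases}
\theta+av^2,\quad \theta\in\F^k[x],\ a\in\F^*, & \text{if $Q$ is odd,}\\
f_0+v^2+\theta v,\quad f_0\in\F^k[x],\ \theta\in\F^m[x]\setminus\{0\}, & \text{if $Q$ is even.}
\end{cases}
\end{equation}
Such a family has $\lceil Q^m/2\rceil$ members. Put
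\[
\bias_P(f)=\frac1Q\Big(I(\{f\},P)-\frac{|P|}{Q}\Big),
\]
and let $\kappa_P(V)$ be the average of $\bias_P(f)$ over $f\in V$.

\begin{restatable}{thm}{mainthm}
\label{main-thm}
Let $k=2m-1\geq3$. There are $c>0$ and $Q_0$, depending only on $k$, such that the following holds for $Q\geq Q_0$. Let $P\subseteq\F^2$ and $Q^{-c}\leq\varepsilon\leq1$, and let $\mathcal V$ be the collection of quadratic families $V$ with $|\kappa_P(V)|\geq\varepsilon$. Then $|\mathcal V|\leq\varepsilon^{-2}$, and all but at most $Q^{m-c}$ polynomials $f\in\F^k[x]$ satisfy
\[
\Big|\bias_P(f)-\sum_{V\in\mathcal V}\kappa_P(V)1_V(f)\Big|\leq2\varepsilon.
\]
Moreover, for every $L\subseteq\F^k[x]$,
\[
\Big|I(L,P)-\frac{|L||P|}{Q}-Q\sum_{V\in\mathcal V}\kappa_P(V)\,|L\cap V|\Big|\leq2\varepsilon Q|L|+Q^{m+1-c}.
\]
\end{restatable}

Nothing is assumed about $P$. With $\varepsilon=Q^{-c}$, the theorem determines $I(L,P)$ up to $3Q^{1-c/2}|L|$ whenever $|L|\geq Q^{m-c/2}$. It also has the following inverse form, for $\varepsilon$ in the same range. If $|L|\geq Q^{m-c}/\varepsilon$ and $I(L,P)$ deviates from $|L||P|/Q$ by at least $4\varepsilon Q|L|$, then a single quadratic family contains at least $\varepsilon^3|L|$ members of $L$.

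The constant $c$ is effective but very small. Some restriction on $k$ is needed. For $k=2$, any set of at most $Q/2$ lines misses half of the plane, so no structure is forced at the threshold. For $k=4$ and $Q\equiv1\pmod 3$, the cubes of linear polynomials also reach the threshold. We have no inverse theorem for even $k\geq6$.

Theorem \ref{main-thm} is derived from a statement about the normalized incidence matrix
\[
(Th)(f)=\frac1Q\sum_{x\in\F}h(x,f(x)),\qquad h:\F^2\to\C,\quad f\in\F^k[x].
\]
Write $\E$ for an average over $\F$, and call $h$ \emph{normalized} if $\E_yh(x,y)=0$ and $\E_y|h(x,y)|^2\leq1$ for every $x$. For odd $Q$, let $\chi$ be the quadratic character, and set $\varphi_b(y)=\chi(y-b)$ and $\Theta=\F^k[x]$. For even $Q$, set $\varphi_b(y)=(-1)^{\tr(y/b^2)}$ for $b\neq0$, $\varphi_0=0$, and $\Theta=\F^m[x]\setminus\{0\}$. The quantity
\[
\Delta(h)=\max\Big\{\max_{f\in\F^k[x]}\frac1Q\E_x|h(x,f(x))|^2,\ \ \max_{\theta\in\Theta}\E_x\big|\E_yh(x,y)\varphi_{\theta(x)}(y)\big|^2\Big\}
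\]
is at most $1$ for normalized $h$. It measures how much $h$ resembles either a single graph or the set of points swept out by a quadratic family.

\begin{restatable}{thm}{momentthm}
\label{moment-thm}
Let $k=2m-1\geq3$. There is $c_0\in(0,1]$, depending only on $k$, such that every normalized $h$ satisfies
\[
\sum_{f\in\F^k[x]}|Th(f)|^{k+1}\ll Q^m\Big(\Delta(h)+\frac1Q\Big)^{c_0}.
\]
\end{restatable}

Both terms in $\Delta(h)$ are needed: for large $Q$, the left-hand side has order $Q^m$ when $h=\sqrt Q(1_{y=0}-1/Q)$ and when $h=\varphi_1(y)$. By the SVD in \cite{Tam23}, $T$ is the Fourier extension operator of the cone over the moment curve, so Theorem \ref{moment-thm} is an inverse theorem for an extension estimate. The fourth moment estimate for the cone in $\F^3$ is due to Mockenhaupt and Tao \cite{MT04}. Optimal constants and exact maximizers for cones and for the moment curve are studied in \cite{GO24,Ron26,BCF25}. Our theorem concerns all normalized functions that come within a constant, or a small power of $Q$, of the largest possible order.

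Theorem \ref{main-thm} is also related to the inverse large sieve problem, which asks whether a set of about $\sqrt N$ integers in $[1,N]$ that misses half of the residue classes modulo each prime must be quadratic. It was raised by Helfgott and Venkatesh \cite{HV09} and by Croot and Elsholtz \cite[Problem 7.4]{CL07}; see \cite{GH14,Wal14,Han20,CMPY26} for work on it. The shape of our statement, with a power saving outside a quadratic image, is modelled on Conjecture 1.5 of Green and Harper \cite{GH14}. Our setting is different: only the linear moduli $x-a$ appear, and a small bias replaces the absence of residue classes. We make no claim about the integers.

\vspace{0.4cm}
\noindent\textbf{Application to Reed-Solomon codes.} The Reed-Solomon (RS) code of dimension $k$ with evaluation set $X\subseteq\F$ consists of the vectors $(f(x))_{x\in X}$ with $f\in\F^k[x]$. In zero-error list-recovery one is given an input list $S_x\subseteq\F$ for each $x\in X$, and the output list consists of all $f$ with $f(x)\in S_x$ throughout $X$.

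When $|S_x|<|X|/k$, the Guruswami-Sudan algorithm \cite{GS99} finds the output list, and Guruswami and Rudra \cite{GR06} showed that the list can become superpolynomial just beyond this range. Recent work \cite{BCP26,Jer26} reaches capacity over prime fields, for codes of constant rate and input lists of bounded size. We consider the opposite regime, in which $k$ is fixed and the input lists fill a fixed fraction $\alpha<1$ of the field. If $|X|$ is proportional to $Q$, Proposition \ref{threshold} bounds the output list by a constant times $Q^{\lceil k/2\rceil}$. For odd $k$, Theorem \ref{main-thm} gives the constant and the structure of the list.

\begin{restatable}{thm}{recoverythm}
\label{recovery-thm}
Fix $k=2m-1\geq3$, $0<\alpha<1$ and $0<\gamma\leq1$, and let $J=\lfloor\log_2\frac1{1-\alpha}\rfloor$. For odd $Q$ put $t=J$. For even $Q$ put $t=2^J-1$ and assume $\gamma>1/2$. Let $Q$ be sufficiently large in terms of $k,\alpha,\gamma$, and let $|X|\geq\gamma Q$.

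If $|S_x|\leq\alpha Q$ for all $x\in X$, then all but at most $2Q^{m-c}$ members of the output list lie in at most $t$ quadratic families, where $c=c(k)$ is as in Theorem \ref{main-thm}. In particular the output list has at most
\[
\frac t2Q^m+O_{k,\alpha}(Q^{m-c})
\]
members. If $Q$ is even, or if $\frac1{1-\alpha}$ is not a power of two, then for every such $X$ this bound is attained up to the error term.
\end{restatable}

Thus the largest output list is smaller than $Q^m$ by a power of $Q$ when $\alpha<1/2$, and it is essentially a single quadratic family when $1/2<\alpha<3/4$. From $\alpha=3/4$ on, the bound depends on the characteristic.

\vspace{0.4cm}
\noindent\textbf{Organization.} Section \ref{preliminaries} collects the tools we need and the basic properties of quadratic families. The moment in Theorem \ref{moment-thm} is governed by a multilinear form on the linear relations among $k+1$ singular vectors. Section \ref{relations} proves an inverse theorem for this form, by an induction on the degree, when all but one of its arguments are bounded. Section \ref{moment} removes the boundedness assumption, using Gauss quadrature and Theorem \ref{tamo}, and proves Theorem \ref{moment-thm}. Theorems \ref{main-thm} and \ref{recovery-thm} are proved in Section \ref{applications}.

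\section{Preliminaries and Notations}
\label{preliminaries}
Let $p$ be the characteristic of $\F$ and $\tr:\F\to\F_p$ the trace. Put $e(y)=\exp(2\pi i\tr(y)/p)$ and $e_\beta(y)=e(\beta y)$. Every multiplicative character $\psi$ of $\F$, including the trivial one, is extended by $\psi(0)=0$. On $\F$ and on $\F^2$ we use the inner product $\langle u,v\rangle=\E\,u\overline v$. A function is \emph{bounded} if its absolute value is at most $1$.

\vspace{0.4cm}
\noindent\textbf{Character Sums.} By the evaluation of Gauss sums, distinct pairs $(\psi,\beta)$ and $(\psi',\beta')$ satisfy
\begin{equation}
\label{gauss}
|\langle\psi e_\beta,\psi'e_{\beta'}\rangle|\leq Q^{-1/2}.
\end{equation}
Consequently, if $\psi$ is nontrivial and $a,b$ are bounded, then
\begin{equation}
\label{bilinear}
|\E_{x,x'}a(x)b(x')\psi(x-x')|\leq Q^{-1/2}.
\end{equation}
We also use Weil's bound in the following two forms.
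\begin{itemize}
\item If $Q$ is odd and $f\in\F[x]$ has degree at most $D$ and is not a constant multiple of a square, then $|\sum_x\chi(f(x))|\leq D\sqrt Q$ \cite[Theorem 5.41]{LN97}.
\item If $Q$ is even and $R\in\F(x)$ has degree at most $D$ and is not of the form $z^2+z+b$ with $z\in\F(x)$ and $b\in\F$, then the sum of $e(R(x))$ over the non-poles of $R$ is $O_D(\sqrt Q)$ \cite{MM91}.
\end{itemize}
These bounds are combined with Bessel's inequality. If $u,u_1,\ldots,u_t$ have norm at most $1$ and $|\langle u_i,u_j\rangle|\leq\rho$ for $i\neq j$, then
\begin{equation}
\label{bessel}
\sum_{i}|\langle u,u_i\rangle|^2\leq1+t\rho.
\end{equation}
In particular, if $\rho\leq\eta^2/2$, then $|\langle u,u_i\rangle|\geq\eta$ for at most $2\eta^{-2}$ indices $i$.

\vspace{0.4cm}
\noindent\textbf{Limited Independence.} The values of a uniformly random $f\in\F^k[x]$ at any $k$ distinct points are independent and uniform. For $P\subseteq\F^2$ put
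\[
h_P(x,y)=1_P(x,y)-\E_{y'}1_P(x,y').
\]
This function is bounded and normalized, $\|h_P\|\leq1/2$, and $Th_P=\bias_P$.

\begin{proof}[Proof of Proposition \ref{threshold}]
Let $t=\lfloor k/2\rfloor$, expand $(Th_P(f))^{2t}$, and average over $f$. A tuple $(x_1,\ldots,x_{2t})$ contributes zero if some entry occurs exactly once, and there are $O(Q^t)$ other tuples. Hence $\sum_f|Th_P(f)|^{2t}\ll Q^{k-t}=Q^{\lceil k/2\rceil}$. Now apply H\"older's inequality to $I(L,P)-|L||P|/Q=Q\sum_{f\in L}Th_P(f)$.
\end{proof}

\begin{lemma}
\label{chebyshev}
Let $m\geq2$, $\eta>0$, and let $H:\F^2\to\C$ be bounded. Then all but at most $\eta^{-2}Q^{m-1}$ polynomials $v\in\F^m[x]$ satisfy $|\E_xH(x,v(x))-\E_{x,z}H(x,z)|\leq\eta$.
\end{lemma}
\begin{proof}
By pairwise independence, $\E_xH(x,v(x))$ has variance at most $1/Q$. Apply Chebyshev's inequality.
\end{proof}

The next lemma is a weighted Johnson bound, valid for every $k$.

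\begin{lemma}
\label{johnson}
Let $\nu:\F^2\to[0,\infty)$ satisfy $\sum_y\nu(x,y)\leq1$ for all $x$, and put $\nu[f]=\E_x\nu(x,f(x))$. Then every $\mathcal K\subseteq\F^k[x]$ satisfies
\[
\sum_{f\in\mathcal K}\nu[f]\leq1+|\mathcal K|\sqrt{k/Q}.
\]
In particular, if $\eta\geq2\sqrt{k/Q}$, then at most $2/\eta$ polynomials have $\nu[f]\geq\eta$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal K$ is nonempty. Let $n(x)\geq1$ be the largest number of members of $\mathcal K$ that take a common value at $x$. The sum is at most $\E_xn(x)$. Two distinct polynomials agree at fewer than $k$ points, so $\sum_x(n(x)-1)^2\leq\sum_xn(x)(n(x)-1)\leq k|\mathcal K|^2$. The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\vspace{0.2cm}
\noindent\textbf{Quadratic Families.} For the rest of this section $k=2m-1\geq3$, and $Q$ is large in terms of $k$ in the two lemmas. The functions $\varphi_b$ are real and bounded, and have mean zero. For odd $Q$ we have $\langle\varphi_b,\varphi_{b'}\rangle=1_{b=b'}-1/Q$ and $\sum_b\varphi_b(y)\varphi_b(y')=Q1_{y=y'}-1$. For even $Q$, the $\varphi_b$ with $b\neq0$ are the nontrivial additive characters. In both cases, for every $u$ of mean zero and all coefficients $c_b$,
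\begin{equation}
\label{frame}
u=\sum_b\langle u,\varphi_b\rangle\varphi_b,\qquad
\sum_b|\langle u,\varphi_b\rangle|^2=\|u\|^2,\qquad
\Big\|\sum_bc_b\varphi_b\Big\|^2\leq\sum_b|c_b|^2.
\end{equation}

Let $V$ be the family given by a map $q$ as in \eqref{families}, and define $q_x:\F\to\F$ by $q(v)(x)=q_x(v(x))$. Put $\Phi(x,y)=|q_x^{-1}(y)|-1$. Explicitly,
\[
\Phi(x,y)=\chi(a)\varphi_{\theta(x)}(y)\quad\text{($Q$ odd)},\qquad
\Phi(x,y)=\varphi_{\theta(x)}(y+f_0(x))\quad\text{($Q$ even)}.
\]
If $H$ has mean zero on every vertical line, then
\begin{equation}
\label{pullback}
\E_{x,z}H(x,q_x(z))=\langle H,\Phi\rangle.
\end{equation}
The \emph{twin} $V^-$ of $V$ is obtained by multiplying $a$ by a nonsquare if $Q$ is odd, and by adding $b_0\theta^2$ to $f_0$, where $\tr(b_0)=1$, if $Q$ is even. This replaces $\Phi$ by $-\Phi$.

\begin{lemma}
\label{distinct-families}
Let $q,q'$ be maps as in \eqref{families}, with families $V,V'$ and functions $\Phi,\Phi'$. Then one of the following holds:
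\begin{enumerate}
\item[(i)] $\theta'=\theta$, $V'=V$ and $\Phi'=\Phi$;
\item[(ii)] $\theta'=\theta$, $V'=V^-$ and $\Phi'=-\Phi$;
\item[(iii)] $|\langle\Phi,\Phi'\rangle|\ll Q^{-1/2}$.
\end{enumerate}
In cases (ii) and (iii), $|V\cap V'|\ll Q^{m-1}$.
\end{lemma}
\begin{proof}
If $\theta\neq\theta'$, then $\theta(x)\neq\theta'(x)$ for all but fewer than $k$ values of $x$, and so $|\langle\Phi,\Phi'\rangle|\ll1/Q$. If $\theta=\theta'$ and $Q$ is odd, then (i) or (ii) holds.

Let $\theta=\theta'$ and let $Q$ be even. Then $\langle\Phi,\Phi'\rangle$ is $1/Q$ times the sum of $e((f_0+f_0')(x)/\theta(x)^2)$ over the $x$ with $\theta(x)\neq0$. By Weil's bound, (iii) holds unless
\[
f_0+f_0'=v_0^2+\theta v_0+b\theta^2\qquad\text{with }v_0\in\F(x),\ b\in\F.
\]
In that case $v_0$ is integral over $\F[x]$, and comparing degrees gives $v_0\in\F^m[x]$. After adding a constant multiple of $\theta$ to $v_0$, we may assume $b\in\{0,b_0\}$. This gives (i) or (ii).

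For the last claim, note that $T\Phi'(f)\geq1-k/Q$ for all $f\in V'$ with at most one exception. By \eqref{pullback} and Lemma \ref{chebyshev}, in cases (ii) and (iii) the inequality $T\Phi'(q(v))\geq1/2$ holds for only $O(Q^{m-1})$ polynomials $v$.
\end{proof}

In particular $\theta$ and $\Phi$ are determined by the set $V$, and we write $\Phi_V$ for $\Phi$.

\begin{lemma}
\label{structured}
Let $\theta\in\Theta$, let $w:\F\to\C$ be bounded, and let $\eta\geq Q^{-1/5}$. Apart from $O(\eta^{-2}Q^{m-1})$ exceptions, the polynomials $f\in\F^k[x]$ with
\[
\big|\E_xw(x)\varphi_{\theta(x)}(f(x))\big|\geq\eta
\]
lie in $O(\eta^{-2})$ quadratic families.
\end{lemma}
\begin{proof}
For odd $Q$, discard $f=\theta$, and call $f$ and $f'$ equivalent if $(f-\theta)(f'-\theta)$ is a constant multiple of a square. For even $Q$, call them equivalent if $(f+f')/\theta^2$ has the form $z^2+z+b$ with $z\in\F(x)$ and $b\in\F$. By Weil's bound, inequivalent polynomials give functions $x\mapsto\varphi_{\theta(x)}(f(x))$ with inner product $O(Q^{-1/2})$. By \eqref{bessel}, the polynomials in question meet at most $2\eta^{-2}$ classes.

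For even $Q$, the previous proof shows that a class is the union of a family and its twin. For odd $Q$, a class consists of polynomials $\theta+asv^2$, where $s$ is a fixed monic squarefree polynomial. If $s=1$, the class lies in a family and its twin. Otherwise $\deg v\leq m-2$, and the class has at most $2Q^{m-1}$ members.
\end{proof}

\section{Linear Relations among the Singular Vectors}
\label{relations}
The nonconstant left singular vectors of $T$ with nonzero singular value can be taken to be the characters $f\mapsto e(\xi f(x))$ with $\xi\neq0$ \cite[Theorem 4.4]{Tam23}. In this section we study a multilinear form on the shortest relations among those with distinct $x$.

Let $r\geq3$. For $\bx=(x_1,\ldots,x_r)$ with distinct entries, put $\lambda_i(\bx)=\prod_{l\neq i}(x_i-x_l)^{-1}$. By Lagrange interpolation,
\begin{equation}
\label{lagrange}
\sum_{i=1}^r\lambda_i(\bx)f(x_i)=0\qquad\text{for all }f\in\F^{r-1}[x],
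\end{equation}
and up to a scalar this is the only such relation. All functions $g(x,\xi)$ in this section vanish at $\xi=0$. Define
\[
\Lambda_r(g_1,\ldots,g_r)=Q^{-r-1}\sum_{\bx}\sum_{\xi\in\F}\prod_{i=1}^rg_i\big(x_i,\xi\lambda_i(\bx)\big),
\]
where $\bx$ ranges over tuples with distinct entries. This form is symmetric in its arguments. We call $g$ \emph{square-bounded} if $\E_\xi|g(x,\xi)|^2\leq1$ for every $x$.

\begin{prop}
\label{flat-inverse}
For each $r\geq3$ there is a constant $C_r\geq1$ with the following property. Let $0<\delta\leq1/2$ and $Q\geq\delta^{-C_r}$. Let $g_1$ be square-bounded, let $g_2,\ldots,g_r$ be bounded, and suppose that $|\Lambda_r(g_1,\ldots,g_r)|\geq\delta$. Then there are a multiplicative character $\psi$ whose square is trivial and a polynomial $f\in\F^{r-1}[x]$ such that
\[
\E_x\big|\E_\xi g_1(x,\xi)\psi(\xi)e(\xi f(x))\big|\geq\delta^{C_r}.
\]
\end{prop}

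We first treat a problem in one variable. The comparison of $U_s^{-1}U_t$ with $U_tU_s^{-1}$ in the proof is in the spirit of Elekes' work on rich lines \cite{Ele97}.

\begin{lemma}
\label{affine}
Let $a,b:\F\to\C$ be bounded and vanish at $0$, and let $Q\geq4\delta^{-6}$. Suppose that for at least $\delta Q$ values $s\in\F^*$ there is $\beta_s\in\F$ with
\[
\big|\E_\xi a(s\xi)\overline{b(\xi)}e(\beta_s\xi)\big|\geq\delta.
\]
Then there are a multiplicative character $\psi$ and $\alpha,\beta\in\F$ such that both $|\langle a,\psi e_\alpha\rangle|$ and $|\langle b,\psi e_\beta\rangle|$ are at least $\delta^{24}/128$.
\end{lemma}
\begin{proof}
The unitary operators $U_{s,\beta}u(\xi)=e(\beta\xi)u(s\xi)$ satisfy $U_{s,\beta}U_{s',\beta'}=U_{ss',\beta+s\beta'}$. Let $S$ be the given set of values $s$, and write $U_s=U_{s,\beta_s}$. The vectors $Y_s=U_sa\otimes U_s^{-1}b$ have norm at most $1$, and
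\[
\langle Y_s,b\otimes a\rangle=|\langle U_sa,b\rangle|^2\geq\delta^2.
\]
Their average therefore has norm at least $\delta^2$. Hence $|\langle Y_t,Y_s\rangle|\geq\delta^4/2$ for at least $\delta^6Q^2/2$ pairs $(s,t)\in S^2$. At most $Q$ pairs have $s=t$, so there is $w\neq1$ such that at least $\delta^6Q/4$ of these pairs have $t=ws$. For such a pair,
\[
\langle Y_t,Y_s\rangle=\langle U_s^{-1}U_ta,a\rangle\langle b,U_tU_s^{-1}b\rangle
=\langle U_{w,(\beta_t-\beta_s)/s}\,a,a\rangle\,\langle b,U_{w,\beta_t-w\beta_s}b\rangle.
\]
By Parseval's identity, $|\langle U_{w,\mu}a,a\rangle|\geq\delta^4/2$ for at most $4\delta^{-8}$ values of $\mu$, and the same holds for $b$. So there are $\mu_1,\mu_2$ such that
\[
\beta_{ws}-\beta_s=s\mu_1\qquad\text{and}\qquad\beta_{ws}-w\beta_s=\mu_2
\]
for at least $\delta^{22}Q/64$ values of $s$. Subtracting, we find that $\beta_s=\beta-s\alpha$ for all these $s$, with $\alpha,\beta$ independent of $s$.

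Put $a_0=a\overline{e_\alpha}$ and $b_0=b\overline{e_\beta}$. For these $s$ we have $\langle U_sa,b\rangle=\E_\xi a_0(s\xi)\overline{b_0(\xi)}$. By Parseval's identity on $\F^*$,
\[
\frac{\delta^{24}Q}{64}\leq\sum_{s\neq0}\big|\E_\xi a_0(s\xi)\overline{b_0(\xi)}\big|^2
=\frac{Q^2}{Q-1}\sum_\psi|\langle a_0,\psi\rangle\langle b_0,\psi\rangle|^2
\leq2Q\max_\psi|\langle a_0,\psi\rangle\langle b_0,\psi\rangle|.
\]
Each factor in the last product is at most $1$, and the lemma follows.
\end{proof}

For the rest of this section, $A\gtrsim B$ means that $A\geq\delta^CB$ for some $C$ depending only on $r$. Since $\delta\leq1/2$, this notation absorbs constants. The exponent in each lower bound on $Q$ is chosen last, so that $O(Q^{-1/2})$ is negligible compared with each of the finitely many quantities $\gtrsim1$ that occur. We call a function \emph{elementary} if it has the form
\[
w(x)\psi(\xi)e(\xi y(x)),
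\]
where $w$ is bounded, $\psi$ is any multiplicative character, and $y:\F\to\F$ is any function.

The next lemma is the inductive step. We move one of the $r$ points to infinity, where it is fixed by all translations, and remove it by Cauchy-Schwarz differencing as in \cite{Gow01}.

\begin{lemma}
\label{weak-inverse}
Let $r\geq4$, and assume Proposition \ref{flat-inverse} for $r-1$. Let $0<\delta\leq1/2$ and $Q\geq\delta^{-C}$, where $C$ is large in terms of $r$. If $g_1,\ldots,g_{r-1}$ are bounded, $g_r$ is square-bounded, and $|\Lambda_r(g_1,\ldots,g_r)|\geq\delta$, then $|\langle g_1,\phi\rangle|\gtrsim1$ for some elementary function $\phi$.
\end{lemma}
\begin{proof}
Substitute $x_r=a$ and $x_i=a+1/t_i$ for $i<r$, and let $\bt=(t_1,\ldots,t_{r-1})$. With $\zeta=(-1)^rt_1\cdots t_{r-1}\xi$, a direct computation gives
\[
\xi\lambda_i(\bx)=t_i^{r-2}\zeta\lambda_i(\bt)\quad(i<r),\qquad\xi\lambda_r(\bx)=-\zeta.
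\]
Put $G_i^a(t,\zeta)=g_i(a+1/t,t^{r-2}\zeta)$ for $t\neq0$, and $G_i^a(0,\zeta)=0$. The numbers $\lambda_i(\bt)$ do not change when the same element is added to all entries of $\bt$. Hence
\[
\Lambda_r(g_1,\ldots,g_r)=\E_{a,\zeta}\,Q^{1-r}\sum_{\bt}g_r(a,-\zeta)\;\E_u\prod_{i<r}G_i^a\big(t_i+u,\zeta\lambda_i(\bt)\big),
\]
where $\bt$ ranges over all tuples with distinct entries. Apply the Cauchy-Schwarz inequality in $(a,\zeta,\bt)$. Writing $\partial_uG(t,\zeta)=G(t+u,\zeta)\overline{G(t,\zeta)}$, we obtain
\[
\delta^2\leq\E_{a,u}\Lambda_{r-1}(\partial_uG_1^a,\ldots,\partial_uG_{r-1}^a).
\]
So the form on the right has absolute value at least $\delta^2/2$ for at least $\delta^2Q^2/2$ pairs $(a,u)$, and Proposition \ref{flat-inverse} applies to each of them. There are at most two characters with trivial square, so one of them, say $\psi_0$, satisfies
\begin{equation}
\label{after-induction}
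\E_{a,t,t'}\max_\beta\big|\E_\zeta G_1^a(t',\zeta)\overline{G_1^a(t,\zeta)}\psi_0(\zeta)e(\beta\zeta)\big|\gtrsim1.
\end{equation}

The terms with $tt'=0$ vanish, and those with $t=t'$ are negligible. For the others put $x=a+1/t$, $x'=a+1/t'$ and $s=(t'/t)^{r-2}$. After the substitution $\xi=t^{r-2}\zeta$, the maximum in \eqref{after-induction} becomes
\[
M(x,x',s)=\max_\beta\big|\E_\xi g_1(x',s\xi)\overline{b_x(\xi)}e(\beta\xi)\big|,\qquad b_x(\xi)=g_1(x,\xi)\psi_0(\xi).
\]
The triple $(a,t,t')$ is determined by $x$, $x'$ and the ratio $t'/t=(x-a)/(x'-a)\neq1$. So each $(x,x',s)$ arises at most $r-2$ times, and $\sum_{x,x'}\sum_{s\neq0}M(x,x',s)\gtrsim Q^3$.

Fix $x$ for which the sum over $x'$ and $s$ is $\gtrsim Q^2$. For $\gtrsim Q$ values of $x'$, Lemma \ref{affine} applies to the functions $g_1(x',\cdot)$ and $b_x$. It gives $\psi_{x'},\alpha_{x'},\beta_{x'}$ with
\[
|\langle g_1(x',\cdot),\psi_{x'}e_{\alpha_{x'}}\rangle|\gtrsim1\qquad\text{and}\qquad|\langle b_x,\psi_{x'}e_{\beta_{x'}}\rangle|\gtrsim1.
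\]
By \eqref{gauss} and \eqref{bessel}, the second inequality leaves only $\delta^{-O(1)}$ possibilities for $\psi_{x'}$. So a single character $\psi$ occurs for $\gtrsim Q$ values of $x'$. At these values let $y(x')=\alpha_{x'}$, and let $w(x')$ be the phase of $\langle g_1(x',\cdot),\psi e_{\alpha_{x'}}\rangle$. Elsewhere let $w=0$ and $y=0$. This defines the required function $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{flat-inverse}]
We use induction on $r$. For $r=3$, define $G_i$ on $\F^2$ by $G_i(\xi,\xi x)=g_i(x,\xi)$ for $\xi\neq0$, and $G_i(0,\cdot)=0$. Consider
\[
\E_{v_1,v_2\in\F^2}G_1(v_1)G_2(v_2)G_3(-v_1-v_2).
\]
The terms with $v_1,v_2$ linearly independent sum to $\Lambda_3(g_1,g_2,g_3)$, and the others contribute at most $1/Q$. By Fourier inversion and Parseval's identity, $G_1$ has a Fourier coefficient of absolute value at least $\delta/2$. This coefficient is $\E_{x,\xi}g_1(x,\xi)e(\xi f(x))$ for some $f\in\F^2[x]$, so the conclusion holds with trivial $\psi$.

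Let $r\geq4$. We first replace $g_2,\ldots,g_r$ by elementary functions, one at a time, by the dual function argument used for instance in \cite{PP24}. Fix $j\geq2$. As a function of its $j$th argument $g$, the form equals $\langle g,D\rangle$, where
\[
\overline{D(x_j,\xi)}=Q^{1-r}\sum_{(x_i)_{i\neq j}}\ \prod_{i\neq j}g_i\big(x_i,\xi\lambda_i(\bx)/\lambda_j(\bx)\big).
\]
The function $D$ is bounded. Indeed, the ratio $\lambda_1/\lambda_j=-\prod_{l\neq1,j}(x_j-x_l)/(x_1-x_l)$ is injective in each variable $x_l$ with $l\neq1,j$. Summing over one such variable first gives $|D|\leq\max_x\E_\xi|g_1(x,\xi)|\leq1$. With $D$ in place of $g_j$, the form equals $\|D\|^2\geq|\langle g_j,D\rangle|^2\gtrsim1$. By symmetry we may apply Lemma \ref{weak-inverse} with $D$ as the first argument and $g_1$ as the last. It gives an elementary $\phi$ with $|\langle\phi,D\rangle|\gtrsim1$. So the form remains $\gtrsim1$ in absolute value when $g_j$ is replaced by $\phi$.

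We may thus assume that $g_i(x,\xi)=w_i(x)\psi_i(\xi)e(\xi y_i(x))$ for $i\geq2$, and that $|\Lambda_r|=2\eta\gtrsim1$. Put $\psi=\psi_2\cdots\psi_r$ and
\[
\Gamma(x,y)=\E_\xi g_1(x,\xi)\psi(\xi)e(-\xi y).
\]
By Parseval's identity, $\sum_y|\Gamma(x,y)|^2\leq1$ for every $x$. Let $f_\bx\in\F^{r-1}[x]$ be the polynomial with $f_\bx(x_i)=y_i(x_i)$ for $2\leq i\leq r$; it does not depend on $x_1$. By \eqref{lagrange}, $\sum_{i\geq2}\lambda_iy_i(x_i)=-\lambda_1f_\bx(x_1)$. Replacing $\xi$ by $\xi/\lambda_1$ gives
\[
\Lambda_r=Q^{-r}\sum_\bx\Gamma(x_1,f_\bx(x_1))\prod_{i\geq2}w_i(x_i)\psi_i(\lambda_i/\lambda_1).
\]

Call $f$ \emph{heavy} if $\E_x|\Gamma(x,f(x))|\geq\eta$. The tuples for which $f_\bx$ is not heavy contribute at most $\eta$. By Lemma \ref{johnson} with $\nu=|\Gamma|^2$, there are at most $2\eta^{-2}$ heavy polynomials. So for some heavy $f$, the tuples with $f_\bx=f$ contribute $\gtrsim1$ in absolute value. Put $\psi_1=\overline\psi$. Up to sign, this contribution is
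\[
\E_{x_1,\ldots,x_r}\prod_{i=1}^rW_i(x_i)\prod_{i<l}\overline{\psi_i\psi_l}(x_i-x_l),
\]
where $W_1(x)=\Gamma(x,f(x))$ and $W_i(x)=w_i(x)1_{y_i(x)=f(x)}$ are bounded. If some product $\psi_i\psi_l$ with $i<l$ were nontrivial, then fixing the other variables and applying \eqref{bilinear} would bound this by $Q^{-1/2}$. So all these products are trivial, and so is $\psi_1^2=(\psi_1\psi_2)(\psi_1\psi_3)/(\psi_2\psi_3)$. Since $f$ is heavy, $\psi$ and $-f$ are as required.
\end{proof}

\section{The Critical Moment of the Incidence Matrix}
\label{moment}
Throughout this section $k=2m-1\geq3$ and $h$ is normalized. We expand $h$ in the right singular vectors by setting
\[
g(x,\xi)=Q^{1/2}\,\E_yh(x,y)e(-\xi y),\qquad\text{so that}\qquad h(x,y)=Q^{-1/2}\sum_\xi g(x,\xi)e(\xi y).
\]
Then $g$ is square-bounded and vanishes at $\xi=0$. Put $g^*(x,\xi)=\overline{g(x,-\xi)}$, and let
\[
\Lambda=\Lambda_{2m}(g,\ldots,g,g^*,\ldots,g^*),
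\]
with $m$ copies of each function.

We consider tuples $\bz=(z_1,\ldots,z_m)$ of points $z_i=(x_i,\xi_i)$, with distinct $x_i$ and nonzero $\xi_i$, and we write $g(\bz)=\prod_ig(z_i)$. Note that $\sum_\bz|g(\bz)|^2\leq Q^{2m}$. Two tuples are equivalent, written $\bz\sim\bz'$, if
\[
\sum_i\xi_if(x_i)=\sum_i\xi_i'f(x_i')\qquad\text{for all }f\in\F^k[x].
\]
Evaluations at $k$ distinct points are linearly independent. So if equivalent tuples share a first coordinate, they are permutations of each other. If they do not, then $(\xi_1,\ldots,\xi_m,-\xi_1',\ldots,-\xi_m')$ is a nonzero multiple of the relation \eqref{lagrange} at $(x_1,\ldots,x_m,x_1',\ldots,x_m')$. Thus $Q^{2m+1}\Lambda$ is the sum of $g(\bz)\overline{g(\bz')}$ over the equivalent pairs of the second kind.

\begin{lemma}
\label{moment-form}
We have $\sum_f|Th(f)|^{2m}\ll Q^m|\Lambda|+Q^{m-1}$.
\end{lemma}
\begin{proof}
Let $S(f)=Q^{-m}\sum\prod_{i=1}^mh(x_i,f(x_i))$, where the sum is over distinct $x_1,\ldots,x_m$. Then $S(f)=Q^{-3m/2}\sum_\bz g(\bz)e(\sum_i\xi_if(x_i))$. By orthogonality,
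\[
\sum_f|S(f)|^2=Q^{-m-1}\sum_{\bz\sim\bz'}g(\bz)\overline{g(\bz')}=Q^m\Lambda+O(Q^{m-1}).
\]

It remains to compare $S$ with $(Th)^m$. Let $p_j=\sum_x(h(x,f(x))/Q)^j$ and $\sigma^2=Q^{-2}\sum_x|h(x,f(x))|^2$. Then $p_1=Th(f)$, and $|p_j|\leq\sigma^j$ for $j\geq2$. Newton's identities give $|S(f)-p_1^m|\ll\sum_{j=2}^m|p_1|^{m-j}\sigma^j$. Hence either $|p_1|\ll\sigma$ or $|p_1|^m\leq2|S(f)|$, and in both cases $|p_1|^{2m}\ll|S(f)|^2+\sigma^{2m}$.

For random $f$, the variables $|h(x,f(x))|^2/Q$ lie in $[0,1]$, have mean at most $1/Q$, and are $m$-wise independent. The $m$th moment of their sum $Q\sigma^2$ is therefore $O(1)$. Hence $\sum_f\sigma^{2m}\ll Q^{k-m}=Q^{m-1}$.
\end{proof}

Proposition \ref{flat-inverse} needs bounded functions, so we must control the large values of $g$. The next lemma turns this into an incidence problem. It is the algebraic form of the classical relation between Gauss quadrature and the Christoffel function \cite[Section 3.4]{Sze75}. Let $\ell_1,\ldots,\ell_m\in\F^m[x]$ be the Lagrange basis at $x_1,\ldots,x_m$, and put
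\[
K_\bz=\sum_{i=1}^m\frac{\ell_i^2}{\xi_i}\in\F^k[x].
\]

\begin{lemma}
\label{christoffel}
If $\bz\sim\bz'$, then $K_\bz=K_{\bz'}$. Given $\bz'$ and $x\in\F$, at most $(m-1)!$ tuples $\bz\sim\bz'$ have $x_1=x$, and each of them has $K_{\bz'}(x)=1/\xi_1$.
\end{lemma}
\begin{proof}
The bilinear form $B(u,v)=\sum_i\xi_iu(x_i)v(x_i)$ on $\F^m[x]$ depends only on the class of $\bz$, because $uv\in\F^k[x]$. It is nondegenerate, and $(\ell_i/\xi_i)$ is the basis dual to $(\ell_i)$. For a basis $(u_i)$ with dual basis $(u_i^*)$, the sum $\sum_iu_iu_i^*$ does not depend on the basis. This proves the first claim. The second follows because $K_\bz(x_1)=1/\xi_1$, and because equivalent tuples with the same $x_1$ are permutations of each other.
\end{proof}

\begin{lemma}
\label{large-values}
Let $0<\tau\leq1$, and let $\Omega\subseteq\F\times\F^*$ have at most $\tau Q^2$ points. Then
\[
Q^{-2m-1}\sum_{\bz\sim\bz',\ z_1\in\Omega}|g(\bz)g(\bz')|\ll\big(\tau^{1/3}+\Delta(h)\big)^{1/2}.
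\]
\end{lemma}
\begin{proof}
Let $\mu$ be the measure on tuples given by $\mu(\bz)=Q^{-2m}|g(\bz)|^2$. Its total mass is at most $1$, and the tuples with prescribed $x_1,\ldots,x_m$ have mass at most $Q^{-m}$. Put $P=\{(x,1/\xi):(x,\xi)\in\Omega\}$ and $\rho(K)=I(\{K\},P)/Q$. By the Cauchy-Schwarz inequality and Lemma \ref{christoffel}, the square of the left-hand side is at most
\[
\Big(\frac1Q\sum_{\bz\sim\bz'}\mu(\bz)\Big)\Big(\frac1Q\sum_{\bz\sim\bz',\ z_1\in\Omega}\mu(\bz')\Big)\ll\sum_{\bz'}\mu(\bz')\rho(K_{\bz'}).
\]
Let $\mathcal K$ be the set of $K\in\F^k[x]$ with $\rho(K)\geq(2+\sqrt k)\tau^{1/3}$. Theorem \ref{tamo} gives
\[
(2+\sqrt k)\tau^{1/3}Q|\mathcal K|\leq I(\mathcal K,P)\leq\tau Q|\mathcal K|+\sqrt{\tau Q^3|\mathcal K|}+\sqrt{k\tau}\,Q|\mathcal K|,
\]
and so $|\mathcal K|\leq\tau^{1/3}Q$. It now suffices to prove that
\begin{equation}
\label{mass}
\mu\{\bz:K_\bz\in\mathcal K\}\ll\frac{|\mathcal K|}{Q}+\Delta(h).
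\end{equation}

Let $Q$ be odd. If $K_\bz=K$, then $K(x_1)\neq0$, and differentiating at $x_1$ gives
\[
K'(x_1)=\frac{2\ell_1'(x_1)}{\xi_1}=2K(x_1)\sum_{i=2}^m\frac1{x_1-x_i}.
\]
So $x_m$ is determined by $K$ and $x_1,\ldots,x_{m-1}$. Thus $\mu\{\bz:K_\bz=K\}\leq1/Q$, which proves \eqref{mass}.

Let $Q$ be even. Then $K_\bz=\theta^2$, where $\theta=\sum_i\ell_i/\sqrt{\xi_i}\in\Theta$. Put $\nu(x,b)=|\langle h(x,\cdot),\varphi_b\rangle|^2$, which equals $|g(x,b^{-2})|^2/Q$ for $b\neq0$. If $K_\bz=\theta^2$, then $\xi_i=\theta(x_i)^{-2}$ for every $i$. Hence
\[
\mu\{\bz:K_\bz=\theta^2\}\leq\nu[\theta]^m\leq\nu[\theta]^2.
\]
Each $\nu[\theta]$ is at most $\Delta(h)$. By \eqref{frame} and Lemma \ref{johnson}, the $j$th largest of these numbers is at most $1/j+\sqrt{k/Q}$. The left-hand side of \eqref{mass} is therefore at most
\[
\sum_{j\leq|\mathcal K|}\Big(\min\{\Delta(h),1/j\}+\sqrt{k/Q}\Big)^2\ll\Delta(h)+\frac{|\mathcal K|}{Q}.\qedhere
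\]
\end{proof}

\begin{remark}
The last case is the source of the quadratic families in characteristic two. There the large values of $g$ can carry the whole moment, while Proposition \ref{flat-inverse} offers no quadratic character. In odd characteristic the roles are reversed.
\end{remark}

We can now prove the inverse theorem for the moment.

\momentthm*

\begin{proof}
Let $C=C_{2m}$ be the constant in Proposition \ref{flat-inverse}, and define $\tau>0$ by
\[
\tau^{2mC}=\Delta(h)+1/Q.
\]
By Lemma \ref{moment-form} it suffices to show that $|\Lambda|\ll\tau^{1/6}$; we then take $c_0=1/(12mC)$. If $\tau>1/2$, this follows from Lemma \ref{large-values} with $\Omega=\F\times\F^*$. So assume that $\tau\leq1/2$.

Let $\Omega$ be the set where $|g|>\tau^{-1/2}$. It has at most $\tau Q^2$ points. Let $g_0$ equal $g$ outside $\Omega$ and $0$ on $\Omega$, and put
\[
\Lambda^0=\Lambda_{2m}(g,g_0,\ldots,g_0,g_0^*,\ldots,g_0^*),
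\]
with $m-1$ copies of $g_0$ and $m$ copies of $g_0^*$. In every term of $\Lambda-\Lambda^0$, one of the points of $\bz$ or $\bz'$ lies in $\Omega$. By symmetry and Lemma \ref{large-values}, $|\Lambda-\Lambda^0|\ll\tau^{1/6}$.

Suppose that $|\Lambda^0|\geq\tau^{1/2}$. The function $\tau^{1/2}g_0$ is bounded, so Proposition \ref{flat-inverse} applies with $\delta=\tau^m$; note that $\delta^{-C}\leq Q^{1/2}$. It gives $\psi$ with trivial square and $f\in\F^k[x]$ such that
\[
\E_x\big|\E_\xi g(x,\xi)\psi(\xi)e(\xi f(x))\big|\geq\tau^{mC}.
\]
If $\psi$ is trivial, the inner absolute value is $Q^{-1/2}|h(x,f(x))|$. Otherwise $Q$ is odd and $\psi=\chi$, and by the evaluation of the Gauss sum it is $|\langle h(x,\cdot),\varphi_{f(x)}\rangle|$. In both cases the Cauchy-Schwarz inequality gives $\Delta(h)\geq\tau^{2mC}$, contrary to the definition of $\tau$. Hence $|\Lambda^0|<\tau^{1/2}$, and the proof is complete.
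\end{proof}

\section{Applications}
\label{applications}
We now deduce the incidence formula from Theorem \ref{moment-thm}, and then use it to study list-recovery. Both statements are repeated before their proofs.

\subsection{An Asymptotic Formula for Point-Polynomial Incidences}

\mainthm*

\begin{proof}
Let $c_0$ be as in Theorem \ref{moment-thm}, and put $c_1=c_0/(20(2m+1))\leq1/100$ and $c=c_1/4$. Write $h=h_P$, so that $Th=\bias_P$. Let $H(x,b)=\langle h(x,\cdot),\varphi_b\rangle$ and $\nu=|H|^2$. The function $H$ is bounded, and $\sum_b\nu(x,b)\leq1$ by \eqref{frame}.

\emph{Removing the quadratic part.} Let $\mathcal G$ be the set of $\theta\in\Theta$ with $\nu[\theta]\geq Q^{-1/20}$. By Lemma \ref{johnson}, $|\mathcal G|\leq2Q^{1/20}$. Put $Z_x=\{\theta(x):\theta\in\mathcal G\}$. By \eqref{frame}, $h=h_1+h_2$, where
\[
h_1(x,y)=\sum_{b\in Z_x}H(x,b)\varphi_b(y),\qquad h_2(x,y)=\sum_{b\notin Z_x}H(x,b)\varphi_b(y),
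\]
and $h_2$ is normalized. From $h_2=h-h_1$ we get $|h_2|\leq1+|\mathcal G|$ and
\[
\langle h_2(x,\cdot),\varphi_b\rangle=H(x,b)1_{b\notin Z_x}+O(|\mathcal G|/Q).
\]
At $b=\theta(x)$, the first term on the right vanishes if $\theta\in\mathcal G$, and otherwise its mean square is less than $Q^{-1/20}$. Hence $\Delta(h_2)\ll Q^{-1/20}$. By Theorem \ref{moment-thm},
\[
|Th_2(f)|\leq Q^{-c_1}
\]
for all but $O(Q^{m-c_0/20+2mc_1})=O(Q^{m-c_1})$ polynomials $f$.

\emph{The contribution of the quadratic part.} Two members of $\mathcal G$ agree at $x$ for at most $k|\mathcal G|^2$ values of $x$. Therefore
\[
Th_1(f)=\sum_{\theta\in\mathcal G}\E_xH(x,\theta(x))\varphi_{\theta(x)}(f(x))+O(|\mathcal G|^3/Q).
\]
Apply Lemma \ref{structured} to each term, with $\eta=Q^{-1/10}$. We obtain a collection $\mathcal W$ of $O(Q^{1/4})$ quadratic families such that $|Th_1(f)|\ll Q^{-1/20}$ for all $f$ outside their union, apart from $O(Q^{m-3/4})$ exceptions. So, apart from $O(Q^{m-c_1})$ exceptions,
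\begin{equation}
\label{outside}
|\bias_P(f)|\ll Q^{-c_1}\qquad\text{for }f\notin\textstyle\bigcup_{V\in\mathcal W}V.
\end{equation}

\emph{The number of biased families.} The map $q$ is two-to-one, except over at most one polynomial. So \eqref{pullback} gives
\[
\kappa_P(V)=\langle h,\Phi_V\rangle+O(Q^{-m}).
\]
Choose $t\geq|\mathcal V|/2$ members of $\mathcal V$, no two of which are twins. Since $\|2h\|\leq1$, Lemma \ref{distinct-families} and \eqref{bessel} give $4t(\varepsilon-O(Q^{-m}))^2\leq1+O(tQ^{-1/2})$. As $\varepsilon\geq Q^{-c}$ and $Q$ is large, $t\leq\varepsilon^{-2}/2$. Hence $|\mathcal V|\leq\varepsilon^{-2}\leq Q^{2c}$.

\emph{Conclusion.} The collection $\mathcal V\cup\mathcal W$ has $O(Q^{1/4})$ members. For each of them, apply Lemma \ref{chebyshev} to $h(x,q_x(z))$ with $\eta=Q^{-1/8}$. This shows that
\begin{equation}
\label{inside}
\bias_P(f)=\kappa_P(V)+O(Q^{-1/8})
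\end{equation}
for all but $O(Q^{m-3/4})$ polynomials $f\in V$. By Lemma \ref{distinct-families}, only $O(Q^{m-1/2})$ polynomials lie in two members of $\mathcal V\cup\mathcal W$. Let $\mathcal E$ consist of these polynomials and all exceptions to \eqref{outside} and \eqref{inside}. Then $|\mathcal E|\ll Q^{m-c_1}$, so $|\mathcal E|\leq Q^{m-c}$ for large $Q$.

A polynomial $f\notin\mathcal E$ lies in at most one member of $\mathcal V\cup\mathcal W$, and the members outside $\mathcal V$ have $|\kappa_P(V)|<\varepsilon$. So \eqref{outside} and \eqref{inside} give
\[
\Big|\bias_P(f)-\sum_{V\in\mathcal V}\kappa_P(V)1_V(f)\Big|\leq\varepsilon+O(Q^{-c_1})\leq2\varepsilon.
\]
For $f\in\mathcal E$ the left-hand side is at most $1+|\mathcal V|\leq2Q^{2c}$. Its sum over $\mathcal E$ is thus $O(Q^{m-2c})$, which is at most $Q^{m-c}$ for large $Q$. Summing over $f\in L$ and multiplying by $Q$ gives the formula for $I(L,P)$.
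\end{proof}

\subsection{An Application to List-Recovery of RS Codes}
Given an evaluation set $X$ and input lists $S_x$, we denote the output list by
\[
L=\{f\in\F^k[x]:f(x)\in S_x\text{ for all }x\in X\}.
\]
In this subsection the implied constants may also depend on $\alpha$ and $\gamma$, and $o(1)$ refers to $Q\to\infty$.

\recoverythm*

\begin{proof}
Let $P=\{(x,y):x\in X,\ y\notin S_x\}$ and $\varepsilon=\gamma(1-\alpha)/3$. A polynomial $f\in L$ is incident to no point of $P$, so $|\bias_P(f)|=|P|/Q^2\geq3\varepsilon$. By Theorem \ref{main-thm}, all but $Q^{m-c}$ members of $L$ lie in at most $\varepsilon^{-2}$ quadratic families. Let $V_1,\ldots,V_s$ be those among them that contain more than $Q^{m-1/2}$ members of $L$. They cover all but $2Q^{m-c}$ members of $L$, and we must show that $s\leq t$.

Let $q_j$ and $\theta_j$ be the map and the parameter of $V_j$, and let $Y_j(x)\subseteq\F$ be the image of $q_{j,x}$. Apply Lemma \ref{chebyshev} to $1_P(x,q_{j,x}(z))$ with $\eta=Q^{-1/4}$. At least one $v$ with $q_j(v)\in L$ is not an exception, so this function has mean at most $Q^{-1/4}$. Hence $\sum_{x\in X}|Y_j(x)\setminus S_x|\leq Q^{7/4}$. It follows that all but $O(Q^{7/8})$ points $x\in X$ satisfy
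\begin{equation}
\label{union}
|Y_1(x)\cup\cdots\cup Y_s(x)|\leq\alpha Q+Q^{7/8}.
\end{equation}
Call such a point \emph{typical} if, in addition, distinct polynomials among the $\theta_j$ take distinct values at $x$ and, for even $Q$, none of these values is zero. This removes $O(1)$ further points. By the definition of $J$ we have $2^{-J-1}<1-\alpha$.

Let $Q$ be odd, and fix a typical $x$. If $\theta_i=\theta_j$ with $i\neq j$, then $V_i$ and $V_j$ are twins and $Y_i(x)\cup Y_j(x)=\F$, contrary to \eqref{union}. So the values $\theta_j(x)$ are distinct. By Weil's bound, the complement of the union in \eqref{union} has size
\begin{equation}
\label{complement}
\sum_y\prod_{j=1}^s\frac{1-\chi(a_j)\chi(y-\theta_j(x))}{2}+O(1)=2^{-s}Q+O(\sqrt Q).
\end{equation}
Thus $2^{-s}\geq1-\alpha-o(1)$, and so $s\leq J$.

Let $Q$ be even. For typical $x$, the set $Y_j(x)=\{y:\Phi_{V_j}(x,y)=1\}$ is an affine hyperplane over $\F_2$, on which $\tr(y/\theta_j(x)^2)$ is constant. Suppose that $\theta_i=\theta_j$ with $i\neq j$. At each typical $x$ the two hyperplanes are parallel and do not cover $\F$, so they coincide. Then $\langle\Phi_{V_i},\Phi_{V_j}\rangle\geq2\gamma-1-o(1)$, which contradicts Lemma \ref{distinct-families} because $\gamma>1/2$. So at a typical $x$ the elements $\theta_j(x)^{-2}$ are distinct and nonzero. Let $d$ be the dimension of their span over $\F_2$. The complement of the union in \eqref{union} is a nonempty intersection of affine hyperplanes, so it has $2^{-d}Q$ elements. Thus $d\leq J$, and $s\leq2^J-1$.

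Each family has $\lceil Q^m/2\rceil$ members, which gives the upper bound on $|L|$. It remains to construct lists that attain it. For odd $Q$, take distinct constants $b_1,\ldots,b_J$ and the families $\{b_j+v^2\}$, and let every $S_x$ be $\{b_j+z^2:1\leq j\leq J,\ z\in\F\}$. As in \eqref{complement}, $|S_x|=(1-2^{-J})Q+O(\sqrt Q)$. This is at most $\alpha Q$ for large $Q$ if $\frac1{1-\alpha}$ is not a power of two.

For even $Q$, take an $\F_2$-subspace $W\subseteq\F$ of dimension $J$. For each nonzero $w\in W$, take the family with constant parameters $\theta=w^{-1/2}$ and $f_0$, where $\tr(wf_0)=1$. Its members take values in $\{y:\tr(wy)=1\}$. Let every $S_x$ be the union of these hyperplanes, which has exactly $(1-2^{-J})Q\leq\alpha Q$ elements.

In both cases $L$ contains $t$ families with distinct parameters $\theta$. By Lemma \ref{distinct-families}, their union has $\frac t2Q^m+O(Q^{m-1})$ members.
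\end{proof}

\end{document}
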